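# On Perturbation with Coprime Denominators for Avoiding Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo and Chandrasekaran showed that a linear programming problem with integer data can be replaced by a nondegenerate problem of polynomial size. We show that linear size suffices if randomization is allowed. In nearly linear expected time, and with four additional rows and columns, we construct a problem of linear size which is primal- and dual-nondegenerate with high probability. It always has the feasibility and boundedness status of the given problem, and its optimal bases yield optimal bases of that problem. We also give a deterministic perturbation which keeps the matrix and adds $O(\log(n\Delta))$ bits to each right-hand side and cost, where $n$ is the number of variables and $\Delta$ bounds the minors of the matrix. This is optimal in the worst case, up to a constant factor, among perturbations which keep the matrix and create no new feasible bases.

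**Keywords:** linear programming, degeneracy, perturbation, encoding length, randomized reduction.

## 1. Introduction

A running time proved under a nondegeneracy assumption carries over to general problems if degeneracy can be removed quickly and without much growth of the input. Recognizing degeneracy is NP-complete [3], so the usual course is to perturb every input. Megiddo and Chandrasekaran [11, Theorem 3.9] did this in polynomial time by giving an explicit value to the $\epsilon$ of Charnes [4]. The growth is considerable. With $m$ equations, $n$ variables and matrix entries bounded by $M$, their number $\epsilon^m$ alone has $\Omega(m^2\log(mM))$ bits.

Powers of a single number remain the usual deterministic device; see Kaibel and Kukharenko [8, Section 5] and, in another setting, Volk [15]. Emiris and Canny [6] avoid high powers, but they move all the input coordinates, which here would change the matrix and fill it in. Random points of a grid, analyzed by the lemma of Schwartz [14], give $O(\log\Delta+m\log n)$ bits per entry, where $\Delta$ bounds the minors of the matrix. For sparse problems the total is then still about quadratic. The isolation lemma [12, 10] provides a unique optimum, but it does not make all bases nondegenerate.

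In this note the powers of $\epsilon$ are replaced by fractions with pairwise coprime denominators. Section 3 obtains the conclusions of [11] deterministically, for the primal and the dual at once, with $O(\log(n\Delta))$ additional bits per entry. This is $O(m\log(mM)+\log n)$ in general and $O(\log n)$ for totally unimodular matrices. Section 4 gives a matching lower bound for perturbations which, like that of [11], keep the matrix and create no new feasible bases. In that class an input of size $L$ may require an output of size $\Omega(L^2/\log L)$.

Our main result, Theorem 5.4, gets below this bound by using four auxiliary variables and random primes of logarithmic length. The output has size $O(L)$, is found in nearly linear expected time, and is nondegenerate with high probability. Section 6 shows that, with more auxiliary variables, a single list of primes works without error for all problems of size at most $L$. That list is obtained by a random choice.

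Several ingredients are borrowed. The shift of the right-hand side which preserves feasibility is from [11]. The arithmetic of sums with distinct prime denominators is classical, and Wojtczak [16] used it to prove strong NP-completeness of rational knapsack problems. That a random prime seldom divides a given integer is the principle of fingerprinting [9]. The splitting of long equations in Section 6 is in the spirit of Itai [7] and of Ding, Kyng and Zhang [5].

## 2. Preliminaries

The given problem is

$$(P)\qquad \begin{array}{ll}\text{Maximize}& c^Tx\\ \text{subject to}& Ax=b\\ & x\ge 0,\end{array}$$

where the data are integers and the $m\times n$ matrix $A$ has rank $m$ and no zero column. Its dual $(D)$ is to minimize $b^Ty$ subject to $A^Ty\ge c$. We write $e$ for a vector of ones and $\Delta$ for an integer upper bound on the absolute values of all minors of $A$. Logarithms are binary.

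The *size* of a fraction $p/q$ in lowest terms is $\langle p/q\rangle=\lceil\log(|p|+1)\rceil+\lceil\log(q+1)\rceil$. A problem is written as a list of its nonzero entries and their positions. Thus the size $L$ of $(P)$ is the sum of $\langle a\rangle+\lceil\log(n+1)\rceil$ over the nonzero entries $a$ of $A$, $b$ and $c$. If there are $\nu$ such entries, then $n\le\nu<(n+1)^2$, and so

$$\nu\log L=\nu\log\nu+\nu\log(L/\nu)\le 3L. \tag{1}$$

Moreover,

$$\prod_i\Big(1+\sum_j|A_{ij}|\Big)\le\prod_{i,j}(1+|A_{ij}|)\le 2^L. \tag{2}$$

Hence $\Delta=2^L$ is a valid choice, and the entries of $Ae$ have total size $O(L)$. Another valid choice is $\Delta=(mM)^m$, where $M\ge\max|A_{ij}|$. Time is counted in bit operations, and *nearly linear in $S$* means $S(\log S)^{O(1)}$.

We use the strong notions of nondegeneracy of [11], which concern infeasible bases too. The problem is *primal-nondegenerate* if $b$ is not in the span of any $m-1$ columns. It is *dual-nondegenerate* if no $y$ satisfies more than $m$ of the equations $A^Ty=c$. It is *nondegenerate* if it is both. The *status* of a problem records whether it is infeasible, is unbounded, or has an optimal solution. A basis is *optimal* if its basic solution is feasible and optimal.

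Let $(Q)$ be a problem of the same form, with rational data, whose variables are $x_1,\dots,x_n$ and $r\ge0$ *auxiliary* variables, and which has $m+r$ independent equations. We say that $(Q)$ *represents* $(P)$ if the following hold.

(a) The two problems have the same status.

(b) Every feasible basis of $(Q)$ contains all the auxiliary variables, and its other variables form a feasible basis of $(P)$.

(c) If the basis of $(Q)$ in (b) is optimal, then so is the resulting basis of $(P)$.

For $r=0$ these are the properties established in [11, Corollary 3.5 and Theorem 3.9].

A *normal* of $A$ is a nonzero vector orthogonal to $m-1$ linearly independent columns. A *circuit* is a nonzero solution of $Ax=0$ with minimal support. A circuit has at most $m+1$ nonzeros and is determined, up to a factor, by its support.

**Proposition 2.1.** *The following hold for arbitrary real data, with $A$ of rank $m$.*

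(i) *The problem is primal-nondegenerate if and only if $h^Tb\ne0$ for every normal $h$. It is dual-nondegenerate if $h^Tc\ne0$ for every circuit $h$.*

(ii) *Let $h$ be a normal (a circuit) with support $I$, and let $k=|I|$. There are $k-1$ columns (rows) of $A$ whose restrictions to $I$ are linearly independent and orthogonal to $h_I$. Hence, up to a factor, $h_I$ is the vector of signed maximal minors of these restrictions, read as $(1)$ when $k=1$.*

*Proof:* The span of $m-1$ columns is contained in the span of $m-1$ independent columns, and this gives the first claim. If $y$ satisfies $m+1$ of the equations $A^Ty=c$, the corresponding columns support a circuit $h$, and $h^Tc=y^TAh=0$.

For (ii), let $h$ be a normal, orthogonal to a set $S$ of $m-1$ independent columns. Every vector supported in $I$ and orthogonal to $S$ is a multiple of $h$. Thus the restrictions of $S$ to $I$ have rank $k-1$. If $h$ is a circuit, the submatrix of the columns in $I$ has rank $k-1$, and we choose $k-1$ independent rows of it. ∎

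**Proposition 2.2** (cf. [16, Lemma 1]). *Let $q_1,\dots,q_k$ be pairwise coprime positive integers and let $h_1,\dots,h_k$ be integers. If $\sum h_i/q_i$ is an integer, then $q_i$ divides $h_i$ for every $i$.*

*Proof:* Multiply by $q_1\cdots q_k$ and reduce modulo $q_i$. ∎

## 3. A deterministic perturbation

We begin with a class of perturbations that preserve the answer. Put $N=3n\Delta$. Call a rational pair $(b',c')$ *admissible* if

$$b'=b+\eta(Ae+z),\qquad c'=c-w,$$

where $0<\eta\le 1/N$, $|z_i|\le1/N$ and $0\le w_j\le 1/N$ for all $i$ and $j$. Let $(P')$ and $(D')$ be the primal and dual problems with data $A,b',c'$.

**Proposition 3.1.** *If $(b',c')$ is admissible, then $(P')$ represents $(P)$.*

*Proof:* Let $B$ be a basis and $d=|\det B|$. By Cramer's rule, the entries of $dB^{-1}$ and $dB^{-1}A$ are integers of absolute value at most $\Delta$. Let $v^T=c_B^TB^{-1}A-c^T$ be the vector of reduced costs, and define $v'$ likewise from $c'$. Then

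$$d\,\|B^{-1}b'-B^{-1}b\|_\infty\le\frac{n\Delta+m\Delta/N}{N}<1,\qquad d\,\|v'-v\|_\infty\le\frac{(m+1)\Delta}{N}<1 .$$

The vectors $dB^{-1}b$ and $dv$ are integral. Therefore every nonzero coordinate of $B^{-1}b$ or of $v$ keeps its sign under the perturbation. This proves (b), and shows that $(P)$ is feasible whenever $(P')$ is.

Conversely, let $x$ be feasible in $(P)$. Take any basis $B$ and extend $B^{-1}z$ by zeros to a vector $\bar z$ with $A\bar z=z$. Since $\|\bar z\|_\infty\le m\Delta/N<1$, the point $x+\eta(e+\bar z)$ is feasible in $(P')$.

If $(D)$ is feasible then so is $(D')$, because $c'\le c$. If $(D')$ is feasible, it has a vertex, since $A$ has rank $m$. Thus some basis has $v'\ge0$, hence $v\ge0$, and $(D)$ is feasible. Property (a) now follows from the duality theorem.

Finally, let $B$ be optimal in $(P')$, and let $x$ and $x'$ be its basic solutions in the two problems. Choose a basis which defines an optimal vertex of $(D')$, and let $v$ and $v'$ be its reduced costs. By preservation of signs, $x\ge0$ and $v\ge0$. If $x_jv_j>0$, then $x'_jv'_j>0$, which contradicts complementary slackness in $(P')$. So $x$ and $v$ are complementary, and $x$ is optimal. ∎

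Let $q_j$ be the least power of the $j$th prime that exceeds $\Delta$. Let $(P^*)$ be the problem with matrix $A$ and

$$b^*_i=b_i+\frac{(Ae)_i}{N}+\frac1{N^2q_i},\qquad c^*_j=c_j-\frac1{Nq_j}.$$

**Proposition 3.2.** *The problem $(P^*)$ is nondegenerate.*

*Proof:* By Proposition 2.1(ii), every normal or circuit $h$ can be scaled to an integer vector with $\|h\|_\infty\le\Delta$. If $h$ is a normal and $h^Tb^*=0$, then

$$\sum_i h_i/q_i=-N^2h^Tb-Nh^TAe .$$

If $h$ is a circuit and $h^Tc^*=0$, then $\sum_i h_i/q_i=Nh^Tc$. In either case the sum is an integer, so $q_i$ divides $h_i$ for all $i$. Since $q_i>\Delta$, we get $h=0$, a contradiction. ∎

**Theorem 3.3.** *The problem $(P^*)$ is nondegenerate and represents $(P)$. The size of each entry of $b^*$ and $c^*$ exceeds that of the corresponding entry of $b$ and $c$ by $O(\log(n\Delta))$. Given $\Delta$, the problem can be computed deterministically in time nearly linear in $L+n\log(n\Delta)$.*

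*Proof:* The pair $(b^*,c^*)$ is admissible, with $\eta=1/N$, $z_i=1/(Nq_i)$ and $w_j=1/(Nq_j)$. So Propositions 3.1 and 3.2 give the first claim. The first $n$ primes are $O(n\log(2n))$, and $q_j$ is at most $\Delta$ times the $j$th prime. Also $|(Ae)_i|\le n\Delta$. These bounds give the sizes. A sieve and fast integer arithmetic give the running time. ∎

Here and below $\log(n\Delta)$ is read as $1$ in the trivial case $n\Delta=1$. Observe that the increments $b^*-b$ and $c^*-c$ do not depend on $b$ or $c$.

## 4. A lower bound for a fixed matrix

We now show that Theorem 3.3 has the right order of magnitude when $A$ is left unchanged.

**Proposition 4.1.** *Let $W$ be a nonsingular integer $k\times k$ matrix with entries of absolute value at most $M$, and let $\rho$ be the largest absolute value of an entry of $W^{-1}$. There is a problem $(P)$ with $3k$ rows, at most $16k$ columns, $|A_{ij}|\le M$, $b\in\{0,1\}^{3k}$ and $c=0$ which has the following property. If a primal-nondegenerate problem with the same matrix represents $(P)$, then at least $k$ entries of its right-hand side $b'$ have size at least $\frac12\log\rho$.*

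*Proof:* Let $\rho=|(W^{-1})_{\alpha\beta}|$, and let $y^T$ be row $\alpha$ of $W^{-1}$. Write $W_l$ for the columns of $W$ and $u_i$ for the unit vectors of $\mathbb R^k$. Split $\mathbb R^{3k}$ into three blocks of length $k$. The columns of $A$ are the $3k$ unit vectors, the vectors

$$(0,W_l,0)\quad(l\ne\alpha),\qquad (u_i,\pm W_\alpha,0),\quad(0,u_\beta,\pm u_i)\quad(i=1,\dots,k),$$

and the negatives of all these. Put $b=(e,0,0)$.

We claim that $h^Tb'>0$ for every normal $h$ with $h^Tb>0$. Take $3k-1$ independent columns orthogonal to $h$ and complete them to a basis. By replacing some columns with their negatives, make this basis feasible for $b'$. By (b), it is also feasible for $b$. Let $a$ be its column which is not orthogonal to $h$. The coefficients of $a$ in $b'$ and in $b$ are $h^Tb'/h^Ta$ and $h^Tb/h^Ta$. Both are nonnegative and neither is zero, so the claim follows.

Fix $i\le k$ and signs $\sigma,\tau\in\{1,-1\}$, and let

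$$h=(u_i,\ \sigma y,\ \tau y_\beta u_i).$$

This vector is orthogonal to the following $3k-1$ columns:

- $(u_j,0,0)$ and $(0,0,u_j)$ for $j\neq i$;
- $(0,W_l,0)$ for $l\ne\alpha$;
- $(u_i,-\sigma W_\alpha,0)$ and $(0,u_\beta,-\sigma\tau u_i)$.

A vector orthogonal to all of them is determined by its $i$th coordinate. Hence they are independent and $h$ is a normal. Since $h^Tb=1$, we have $h^Tb'>0$. Averaging over $\sigma$ and choosing $\tau$ suitably, we obtain

$$b'_i>\rho\,|b'_{2k+i}| .$$

Also $b'_{2k+i}\ne0$, since otherwise $b'$ would be spanned by $3k-1$ unit vectors. So the numerator of $b'_i$ times the denominator of $b'_{2k+i}$ exceeds $\rho$. Thus $\langle b'_i\rangle+\langle b'_{2k+i}\rangle\ge\log\rho$ for each of the $k$ values of $i$. ∎

**Corollary 4.2.** *Consider primal-nondegenerate problems which represent $(P)$ and have the same matrix.*

(i) *For every integer $M\ge1$ and every sufficiently large $m$ divisible by $3$, there is a problem $(P)$, with $n=O(m)$ and $|A_{ij}|\le M$, for which each of them has $m/3$ right-hand sides of size $\Omega(m\log(mM))$.*

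(ii) *There are problems $(P)$ of arbitrarily large size $L$ for which each of them has size $\Omega(L^2/\log L)$.*

*Proof:* The bidiagonal matrix with $1$ on the diagonal and $-M$ just above it has $\rho=M^{k-1}$. Alon and Vu [2] proved that the largest $\rho$ for nonsingular $k\times k$ matrices of zeros and ones is $k^{(1/2+o(1))k}$. The better of these two choices gives (i).

For (ii), take the bidiagonal matrix with $M=k$. Every column of $A$ then has at most three nonzeros, so $L=\Theta(k\log k)$. The entries of $b'$ have total size $\Omega(k^2\log k)$. ∎

## 5. Random denominators and linear size

The entries of $(P^*)$ are long for two reasons: the denominators $q_j$ exceed $\Delta$, and the number $N$ is repeated in every entry. We treat these in turn.

For an integer $R$, let $\mathcal P$ be the set of primes in $(R,2R]$, and let $\Pi=|\mathcal P|$. Rosser and Schoenfeld [13] proved that $\Pi>3R/(5\ln R)$ for $R\ge21$. In particular, $\Pi\ge\sqrt R$ for $R\ge10^4$. A *random list* is a sequence drawn uniformly from $\mathcal P$ without replacement.

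There may be exponentially many normals and circuits, so we need an exponentially small probability from primes of only polynomial magnitude. The following estimate provides it, regardless of the coefficients.

**Proposition 5.1.** *Let $h_1,\dots,h_k$ be nonzero real numbers, $1\le k<\Pi$, and let $\tau$ be real. For a random list $p_1,\dots,p_k$,*

$$\Pr\Big[\sum_{i=1}^k\frac{h_i}{p_i}=\tau\Big]\le\Big(\frac{4k^2}{\Pi-k}\Big)^k .$$

*Proof:* Call a list which satisfies the equation a solution. We may assume that one exists. With each solution associate the integer vector

$$p_1\cdots p_k\,(1,1/p_1,\dots,1/p_k),$$

with coordinates numbered $0,\dots,k$. Since $R\ge\Pi>k$, its Euclidean length is at most $2(2R)^k\le R^{4k}$. Let the rows of a matrix $V$ be a maximal linearly independent set of these vectors. They are all orthogonal to $(-\tau,h_1,\dots,h_k)$, so $V$ has at most $k$ rows.

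Fix $i\ge1$. As $h_i\ne0$, column $i$ of $V$ is a linear combination of the other columns. These therefore contain a nonsingular square submatrix using all the rows. By Cramer's rule there is an integer vector $g$ with $Vg=0$ whose coordinate $g_i$ is the determinant of that submatrix. Hadamard's inequality gives

$$0<|g_i|\le R^{4k^2}.$$

The vector of every solution lies in the row space of $V$. So every solution satisfies $g_0+\sum_l g_l/p_l=0$, and by Proposition 2.2 its $i$th prime divides $g_i$. Fewer than $4k^2$ members of $\mathcal P$ do so.

This holds for each $i$. Hence there are at most $(4k^2)^k$ solutions, among at least $(\Pi-k)^k$ lists. ∎

Given a problem $(Q)$ and a list $p$ of distinct primes, at least one for each variable, define $(Q[p])$ by adding $1/p_i$ to the $i$th right-hand side and subtracting $1/p_j$ from the $j$th cost, for all $i$ and $j$.

**Proposition 5.2.** *Let $(Q)$ have arbitrary real data and an $m\times n$ matrix of rank $m$. Let $0<\delta<1$ and $R\ge(150mn/\delta)^2$. For a random list $p$, the problem $(Q[p])$ is nondegenerate with probability at least $1-\delta$.*

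*Proof:* We have $\Pi-n\ge144mn/\delta$. By Proposition 2.1(ii), the number of normals with exactly $k$ nonzeros, counted up to a factor, is at most

$$\binom mk\binom n{k-1}\le\Big(\frac{3m}k\Big)^k\Big(\frac{3n}k\Big)^k .$$

Apply Proposition 5.1 to the primes indexed by the support of each one. The probability that one of these normals is orthogonal to the perturbed right-hand side is at most

$$\Big(\frac{9mn}{k^2}\cdot\frac{4k^2}{\Pi-n}\Big)^k\le\Big(\frac\delta4\Big)^k .$$

Circuits with $k$ nonzeros exist only for $k\le m+1\le2m$, and up to a factor there are at most $\binom nk\le(3n/k)^k$ of them. The probability that one of them is orthogonal to the perturbed cost vector is at most

$$\Big(\frac{12nk}{\Pi-n}\Big)^k\le\Big(\frac\delta4\Big)^k .$$

The sum of both bounds over $k\ge1$ is at most $2\delta/3$. Proposition 2.1(i) completes the proof. ∎

The numbers $1/p_i$ are in general too large to be added to $(P)$ itself. We therefore magnify the problem first, in such a way that only four long numbers are introduced. Let $c^+$ and $c^-$ be the positive and negative parts of $c$, so that $c=c^+-c^-$. Put $H=2N^2(1+\|c\|_\infty)$, and consider

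$$(\hat P)\qquad\begin{array}{ll}\text{Maximize}& H(f^+-f^-)\\ \text{subject to}& Ax-tb-sAe=0\\ & t=H\\ & s=N\\ & f^+-(c^+)^Tx=0\\ & f^--(c^-)^Tx=0\\ & x,\ t,\ s,\ f^+,\ f^-\ge0 .\end{array}$$

The equations and variables are numbered in the order shown.

**Proposition 5.3.** *For every list $p$ of $n+4$ distinct primes, $(\hat P[p])$ represents $(P)$.*

*Proof:* The last four equations of $(\hat P[p])$ give

$$t=H+\frac1{p_{m+1}},\quad s=N+\frac1{p_{m+2}},\quad f^+=(c^+)^Tx+\frac1{p_{m+3}},\quad f^-=(c^-)^Tx+\frac1{p_{m+4}} .$$

After substitution, the first $m$ equations become

$$A(x/t)=b+\eta(Ae+z),\qquad \eta=\frac st,\quad z_i=\frac1{sp_i}.$$

Up to an additive constant, the objective becomes $H(c-w)^Tx$, where

$$w_j=\frac1H\Big(\frac1{p_j}+\frac{c_j^+}{p_{n+3}}+\frac{c_j^-}{p_{n+4}}\Big).$$

Here $\eta\le2N/H\le1/N$, $|z_i|\le1/N$ and $0\le w_j\le1/N$. We have thus obtained an admissible pair, and by Proposition 3.1 the corresponding problem $(P')$ represents $(P)$.

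The auxiliary variables are strictly positive whenever $x\ge0$. Their sign constraints are therefore redundant, and they belong to every feasible basis. Eliminating them leaves the matrix $A$. So the equations are independent, and a set of variables containing the auxiliary ones is a basis exactly when its other members form a basis of $A$. The map $x\mapsto x/t$ identifies the feasible region with that of $(P')$ and preserves the order of objective values. Hence the two problems have the same status, and their feasible bases and optimal bases correspond. ∎

Together, these propositions give the main result.

**Theorem 5.4.** *Fix an integer $\gamma\ge1$. There is a randomized algorithm which, given $(P)$ of size $L$ with $\nu$ nonzeros, runs in expected time nearly linear in $L$ and outputs a problem with the following properties.*

(i) *It has integer data, $m+4$ equations, $n+4$ variables, $O(\nu)$ nonzeros and size $O(L)$.*

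(ii) *It represents $(P)$, whatever the random choices.*

(iii) *It is primal- and dual-nondegenerate with probability at least $1-L^{-\gamma}$.*

*Proof:* Form $(\hat P)$ with $\Delta=2^L$. Up to sign, its nonzero data are the entries of $A$, $b$, $c$ and $Ae$, four ones, and four numbers of size $O(L)$. By (2), its size is $O(L)$.

Let $R$ be the least power of two with $R\ge(150(m+4)(n+4)L^\gamma)^2$. Then $\log R=O(\log L)$. To obtain a random list $p$ of length $n+4$, draw integers uniformly from $(R,2R]$ and reject composites and repetitions. Each prime takes $O(\log R)$ draws in expectation, and primality can be tested in time polynomial in $\log R$ [1]. Propositions 5.3 and 5.2 give (ii) and (iii) for $(\hat P[p])$.

Now multiply the $i$th equation by $p_i$, and multiply the $j$th column and its cost by $p_j$. Positive scaling does not affect status, nondegeneracy, or the feasibility and optimality of bases. A matrix entry $a$ of $(\hat P)$ has become $ap_ip_j$, a right-hand side $a$ has become $ap_i+1$, and a cost $a$ has become $ap_j-1$. So the data are integers. There are $O(\nu)$ nonzeros, and each has grown by $O(\log L)$ bits. By (1), the size is $O(L)$. With fast multiplication, all the arithmetic takes nearly linear time. ∎

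## 6. One list of primes for all problems

In Theorem 5.4 the primes are drawn after the problem is fixed. If more auxiliary variables are allowed, they can be drawn beforehand, once and for all. In this section $L\ge3$ is an upper bound on the size of $(P)$. Inequalities (1) and (2) remain valid, and we take $\Delta=2^L$.

**Proposition 6.1.** *From $(P)$ one can compute, deterministically and in time nearly linear in $L$, a problem $(Q)$ with integer data, size $O(L)$ and $O(L/\log L)$ variables such that:*

(i) *every row and column of its matrix has at most four nonzeros, each of absolute value at most $2L$;*

(ii) *$(Q[p])$ represents $(P)$ for every list $p$ of distinct primes.*

*Proof:* Write $c^Tx$ and each coordinate of $Ax-tb-sAe$ as the difference of two linear forms in $(x,t,s)$, by separating positive and negative coefficients. Let $\Lambda=2^{\lceil\log L\rceil}$. These $2m+2$ forms have $O(\nu)$ nonzero coefficients, of total size $O(L)$. By (1), the coefficients have $O(L/\log L)$ digits in base $\Lambda$ altogether.

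Multiply each variable by its coefficient using Horner's rule, and add up the terms of each form. This evaluates the forms by a sequence of $r=O(L/\log L)$ instructions

$$y_l=a\xi+a'\xi'\qquad(l=1,\dots,r).$$

Here $a$ and $a'$ are integers in $[0,\Lambda]$, the variables $\xi$ and $\xi'$ are distinct members of $x_1,\dots,x_n,t,s,y_1,\dots,y_{l-1}$, and terms with a zero coefficient are omitted. Each form has its own result variable. If a variable is used more than twice, replace its uses by successive members of a chain of copies. After this, every variable is used at most twice, and still $r=O(L/\log L)$. Denote the result variables by $y^{0,\pm}$ for $c^Tx$ and by $y^{i,\pm}$ for the $i$th coordinate.

Put $\Gamma=(2\Lambda+1)^r$, and now let $H=3(r+1)N^2\Gamma$. Both numbers have size $O(L)$. The problem $(Q)$ is to maximize $H(y^{0,+}-y^{0,-})$ over nonnegative variables, subject to

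$$y^{i,+}-y^{i,-}=0\quad(i=1,\dots,m),\qquad t=H,\qquad s=2N\Gamma,$$

and the equations $y_l-a\xi-a'\xi'=0$. This gives (i) and the bounds on size and time.

In $(Q[p])$ the variables $t$ and $s$ are positive constants. By induction on $l$, the variable $y_l$ equals its original linear form plus a positive constant, and this constant and the coefficients of the form lie in $[0,(2\Lambda+1)^l]$. Hence all auxiliary variables are positive whenever $x\ge0$. Eliminating them turns the first $m$ equations into

$$Ax-tb-sAe=sz,\qquad |sz_i|\le1+\Gamma\le2\Gamma .$$

It turns the objective into $H(c-w)^Tx$ plus a constant, with $0\le Hw_j\le1+r\Gamma$. Therefore $|z_i|\le1/N$, $0\le w_j\le1/N$ and $\eta=s/t\le3N\Gamma/H\le1/N$. The resulting pair is admissible, and the last paragraph of the proof of Proposition 5.3 gives (ii). ∎

**Theorem 6.2.** *For every $L$ there is a list of $O(L/\log L)$ primes, each of $O(\log L)$ bits, with the following property. Given the list, a deterministic algorithm converts every problem $(P)$ of size at most $L$, in time nearly linear in $L$, into a nondegenerate problem with integer data and size $O(L)$ which represents $(P)$. A random list, for a suitable $R=L^{O(1)}$, has this property with probability at least $1-1/L$.*

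*Proof:* Let $n_0=O(L/\log L)$ bound the number of variables in Proposition 6.1, for all problems of size at most $L$. We define a family $\mathcal H$ which depends only on $L$.

Choose a nonempty set $I\subseteq\{1,\dots,n_0\}$ and put $k=|I|$. Choose $k-1$ independent vectors in $\mathbb Z^I$, each with at most four nonzeros, of absolute value at most $2L$. Let $h$ be their vector of signed maximal minors. Include $(I,h)$ in $\mathcal H$ if $h$ has no zero coordinate. For a given $k$, the number of members is at most

$$n_0^k\,\big(n_0(4L+1)\big)^{4k},$$

and Hadamard's inequality gives $|h_i|\le(4L)^{k-1}$.

Let $R=\big(3Ln_0^6(4L+1)^4\big)^2$ and draw a random list $p$ of length $n_0$. Since $R\ge4L$, each $h_i$ has fewer than $n_0$ divisors in $\mathcal P$. So the probability that some $(I,h)\in\mathcal H$ has $p_i\mid h_i$ for all $i\in I$ is at most

$$\sum_{k\ge1}\Big(\frac{n_0^6(4L+1)^4}{\Pi-n_0}\Big)^k\le\sum_{k\ge1}(2L)^{-k}\le\frac1L .$$

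Fix a list for which this does not happen. Let $(P)$ be any problem of size at most $L$, and form $(Q)$. By Propositions 2.1(ii) and 6.1(i), every normal and every circuit of $(Q)$, suitably scaled, gives a member $(I,h)$ of $\mathcal H$. The data of $(Q)$ are integers. So if $(Q[p])$ were degenerate, $\sum_{i\in I}h_i/p_i$ would be an integer for one of these members. By Proposition 2.2, this contradicts the choice of $p$.

Thus $(Q[p])$ is nondegenerate and represents $(P)$. Scale it to integers as in Theorem 5.4. It has $O(L/\log L)$ nonzeros, each of which has grown by $O(\log L)$ bits, so its size is $O(L)$. ∎

**Remark 6.3.** We do not know how to construct the list of Theorem 6.2 deterministically in polynomial time. Nor do we know whether a deterministic algorithm that is given no such list can remove degeneracy in nearly linear time. The size bounds in this note concern the data of the perturbed problems. Their basic solutions involve products of the denominators and may be much longer than individual entries of the data.
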